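# Asymptotic optimality of multichannel thresholding on incoherent tight frames under adversarial noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multichannel thresholding recovers a joint sparse support whenever the correlations of the noise with the atoms stay below the margin between true and false scores. We prove converses that apply to every algorithm, for random supports, Gaussian coefficients and noise that may depend on the signal. On an incoherent redundant tight frame, once the interference between atoms is large compared with the coherence, a rank two noise the size of the margin defeats all algorithms. This holds, up to an explicit error term, for any number of channels and for unequal variances. For equal variances, many channels and growing redundancy, we also optimize over all incoherent pairs of synthesis and sensing dictionaries. The largest sparsity recoverable in dimension $d$ at a fixed noise level $\eta\in(0,1)$ is asymptotically $d(1-\eta^2)^2/(4\eta^2)$, and $p$-thresholding attains it.

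## 1. THE PROBLEM AND A MARGIN TO BEAT

Consider $N$ sensors whose signals are built from the same $S$ atoms of a dictionary $\mathbf\Phi=(\varphi_1,\dots,\varphi_K)$ in $\mathbb R^d$. With one column per sensor, the data are
$$Y=Y_0+E,\qquad Y_0=\sum_{j=1}^S\alpha_j\varphi_{\lambda_j}U_j. \tag{1}$$
The $U_j\in\mathbb R^N$ are independent standard Gaussian rows, and the amplitudes $\alpha_j\in(0,1]$ are fixed. The indices $\lambda_1,\dots,\lambda_S$ are drawn uniformly without replacement, independently of $U$. The task is to find the support $\Lambda=\{\lambda_1,\dots,\lambda_S\}$.

Given a sensing dictionary $\mathbf\Psi=(\psi_k)$, the $p$-thresholding algorithm of Schnass, Vandergheynst, Gribonval, Mailhé and Rauhut [1] keeps the $S$ largest scores $\|\psi_k^\star Y\|_p$. Define the size of the noise and the margin by
$$\nu_p(E)=\max_{i\in\Lambda}\|\psi_i^\star E\|_p+\max_{l\notin\Lambda}\|\psi_l^\star E\|_p,\qquad M_p=\min_{i\in\Lambda}\|\psi_i^\star Y_0\|_p-\max_{l\notin\Lambda}\|\psi_l^\star Y_0\|_p .$$
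By the triangle inequality, thresholding succeeds if
$$\nu_p(E)<M_p. \tag{2}$$
Let $C_p(N)=\mathbb E\|U_1\|_p$, and call $\nu_p(E)/C_p(N)$ the *noise level*. The average case theorem of [1, 2] estimates the margin. For $\alpha_j=1$ it gives recovery, with enough channels, at every level
$$\eta<\min_{i\in\Lambda}\|\mathbf\Phi_\Lambda^\star\psi_i\|_2-\max_{l\notin\Lambda}\|\mathbf\Phi_\Lambda^\star\psi_l\|_2. \tag{3}$$

Since (2) is deterministic, the noise may depend on the signal, as an approximation error does. Accordingly, a *noise* below is any random matrix defined jointly with $(\lambda,U)$. An *algorithm* is any measurable, possibly randomized, function of $Y$. It may know the dictionaries, the amplitudes and the rule generating the noise, and its running time is unrestricted.

One would expect better algorithms to improve on (2) and (3). Without noise, convex relaxation is insensitive to the amplitudes [3], rank aware methods exploit the span of the data [4], and covariance methods can handle $S\gg d$ [5]. Our results show that, for noise measured by $\nu_p$, these conditions are already the asymptotic limit.

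* For equal amplitudes, many channels and $K/d\to\infty$, no algorithm and no incoherent pair $(\mathbf\Phi,\mathbf\Psi)$ improves on what (3) gives for an incoherent tight frame (Theorem 2.1).
* For an incoherent tight frame with $K\ge2\max(d,S)$ and enough interference, (2) with $p=2$ is necessary for every algorithm, up to an explicit error term. Here $N$ is arbitrary and the amplitudes may be unequal (Theorem 3.1).

Earlier converses mostly treat independent Gaussian noise or none [6, 7, 8]. Among them, Ramesh, Murthy and Tyagi [8] show that a thresholding estimator uses the optimal number of channels up to a constant factor, when $(\log S)^2\le d<S/2$ and each channel has its own Gaussian dictionary.

The closest work is by Chen, Li, Tian and Zhu [9], who use essentially our noise norm for one channel and a Gaussian dictionary. They show that, when $d=o(S^2)$, no algorithm finds all supports whose coefficients exceed a constant multiple of the noise. The underlying fact is that a combination of atoms can have a large coefficient and yet small correlations with the dictionary, and we use it too. Their signal is a worst case. Ours is a typical Gaussian one, so its law has to be preserved, and this constraint determines the exact threshold. The use of couplings for adversarial lower bounds is also standard, see for example [10].

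Throughout, $|\cdot|$ is the Euclidean norm, $L=\log K$, $G=\mathbf\Psi^\star\mathbf\Phi$ and $\mu=\max_{k\ne l}|G_{kl}|$. We assume $S\ge2$ and $|G_{kl}|\le1$ for all $k,l$, which holds for unit norm atoms. A *tight frame* means $\mathbf\Psi=\mathbf\Phi$ with unit norm atoms and $\mathbf\Phi\mathbf\Phi^\star=(K/d)I$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

## 2. BALANCED COEFFICIENTS AND MANY CHANNELS

For $s>0$ put $\eta(s)=\sqrt{1+s}-\sqrt s$.

**Theorem 2.1.** *Let $\alpha_j=1$ and fix $1\le p<\infty$. Consider a sequence of problems with $d,N\to\infty$, $S/d\to s\in(0,\infty)$, $K/d\to\infty$ and $\mu^2L\to0$.*

*(i) If $\eta>\eta(s)$, there is a noise of level at most $\eta$ under which every algorithm succeeds with probability $o(1)$.*

*(ii) If $\eta<\eta(s)$, the dictionaries are tight frames and $N^{\min(1,2/p)}/L\to\infty$, then $p$-thresholding succeeds with probability $1-o(1)$ under every noise of level at most $\eta$.*

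Solving $\eta=\eta(s)$ gives the critical sparsity $S\sim d(1-\eta^2)^2/(4\eta^2)$. Suitable tight frames exist whenever $L=o(\sqrt d)$, since a union of random orthonormal bases has $\mu=O(\sqrt{L/d})$ with high probability. Giving up incoherence does not change the order $d/\eta^2$.

**Proposition 2.2.** *Let $\alpha_j=1$ and $S>d$. For every pair $(\mathbf\Phi,\mathbf\Psi)$ and every $N,p$, there is a rank one noise of expected level at most $(1+\mu)\big(\sqrt{S/d}-\sqrt{S/d-1}\big)$ under which every algorithm succeeds with probability at most $S/(K-S+1)$.*

The proofs use two concentration facts. First, $\|\cdot\|_p$ has Lipschitz constant $N^{(1/p-1/2)_+}$ and $C_p(N)\ge\sqrt{2/\pi}\,N^{1/p}$. Gaussian concentration [11] therefore gives
$$\mathbb P\big(\big|\|U_1\|_p/C_p(N)-1\big|>\varepsilon\big)\le2\exp\big(-\varepsilon^2N^{\min(1,2/p)}/\pi\big). \tag{4}$$

Second, let $X_j$ be drawn without replacement from a list of reals bounded in modulus by $B$, and let $w_j\in[0,1]$. The $X_j$ are negatively associated [12], so the moment generating function of $\sum w_jX_j$ is at most that for independent draws. By Bernstein's inequality, with probability at least $1-K^{-3}$,
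$$\Big|\sum_jw_j(X_j-\mathbb EX_j)\Big|\le C\Big(L\sum_jw_j^2\,\mathbb EX_j^2\Big)^{1/2}+CBL. \tag{5}$$

The noise will remove one atom and absorb its coefficient into the others. Set $e(\gamma)=\gamma/(1+\sqrt{1+\gamma^2})$. This function is increasing and $e(s^{-1/2})=\eta(s)$.

**Lemma 2.3.** *Let $\alpha_j=1$. To each support $\Lambda$ in a family $\mathcal F$, assign an index $i\in\Lambda$ and a vector $a\in\mathbb R^K$ supported in $\Lambda\setminus\{i\}$. There is a noise which for $\Lambda\in\mathcal F$ has the form*
$$E=-e(|a|)\,\varphi_i\,g'+(\mathbf\Phi a-\varphi_i)\,\xi,$$
*and under which every algorithm satisfies $\mathbb P(\text{success},\ \Lambda\in\mathcal F)\le S/(K-S+1)$. Given $\Lambda$, the row $g'$ is standard Gaussian and $\xi$ is a standard Gaussian row times a constant in $[0,1]$. In particular,*
$$\nu_p(E)\le(1+\mu)\,e(|a|)\,\|g'\|_p+2\max_k|(Ga)_k-G_{ki}|\;\|\xi\|_p. \tag{6}$$

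*Proof.* Index the rows of $U$ by $\Lambda$. Write $a=\gamma u$, where $\gamma=|a|$ and $u$ is a unit vector supported in $\Lambda\setminus\{i\}$. Put
$$g=\sum_ku_kU_k,\qquad g'=\frac{g+\gamma U_i}{\sqrt{1+\gamma^2}},\qquad \xi=\frac{U_i-e(\gamma)g}{\sqrt{1+\gamma^2}}.$$
Then $g'-g=\gamma\xi$ and $\xi-U_i=-e(\gamma)g'$. The entries of $\xi$ have variance at most one because $e(\gamma)\le\gamma$. The stated noise equals $\mathbf\Phi u(g'-g)-\varphi_iU_i$, so
$$Y=\sum_{k\in\Lambda\setminus\{i\}}\varphi_k\big(U_k+u_k(g'-g)\big).$$
The new coefficients are independent standard Gaussians, since $g'$ is independent of the rows $U_k-u_kg$, $k\ne i$.

Thus the law of $Y$ given $\Lambda$ depends only on $\Lambda\setminus\{i\}$. For each such law, the probabilities of the algorithm's outputs sum to at most one. The probability in question is therefore at most $\binom K{S-1}/\binom KS=S/(K-S+1)$. ∎

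*Proof of Proposition 2.2.* Let $P$ be the orthogonal projector onto the row space of $\mathbf\Phi_\Lambda$. Some $i\in\Lambda$ has $P_{ii}\le d/S$. Take $a_k=P_{ki}/(1-P_{ii})$ for $k\in\Lambda\setminus\{i\}$. Then $\mathbf\Phi a=\varphi_i$ and $|a|^2=P_{ii}/(1-P_{ii})\le d/(S-d)$. Apply Lemma 2.3. ∎

*Proof of Theorem 2.1(i).* Now let $P$ project onto the row space of the whole matrix $\mathbf\Phi$, so that $GP=G$ and $\operatorname{tr}P\le d$. Put $\varepsilon=S^{-1/2}$ and $I=\{i:P_{ii}\le(1+\varepsilon)d/K\}$. Markov's inequality gives $\#I\ge\varepsilon K/2$.

Fix $i\in I$ and condition on $i\in\Lambda$. Every other index belongs to $\Lambda$ with probability $\tau=(S-1)/(K-1)\to0$. We have
$$\sum_mP_{mi}^2=P_{ii}\le B\tau,\qquad B:=\frac{(1+\varepsilon)d}{K\tau}\to\frac1s.$$
Call $m$ *kept* if $m\ne i$ and $|P_{mi}|\le\tau/\sqrt L$. Let $a_m=P_{mi}/\tau$ for kept $m\in\Lambda$, and $a_m=0$ otherwise. Then $\mathbb E|a|^2\le B$ and $\operatorname{Var}|a|^2\le B/L$.

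Since $GP=G$, the difference $G_{ki}-\mathbb E(Ga)_k$ is the sum of $G_{km}P_{mi}$ over the indices not kept. The indices $i$ and $k$ contribute at most $2\sqrt{B\tau}$. The rest contribute at most $\mu(\sqrt L/\tau)\sum_mP_{mi}^2\le B\mu\sqrt L$.

In $(Ga)_k$ itself, the term $m=k$ has modulus at most $L^{-1/2}$. The other terms are bounded by $\mu/\sqrt L$, and their second moments sum to at most $\mu^2B$. By (5), their sum is within $O(\mu\sqrt L)$ of its mean for all $k$, except with probability $K^{-2}$. Hence, uniformly in $i\in I$, with conditional probability $1-o(1)$,
$$|a|^2\le1/s+o(1),\qquad\max_k|(Ga)_k-G_{ki}|=o(1). \tag{7}$$

The count $\#(\Lambda\cap I)$ has mean at least $\sqrt S/2$ and variance at most its mean. The expected number of its elements violating (7) is a vanishing fraction of that mean. So with probability $1-o(1)$ some $i\in\Lambda$ satisfies (7). Apply Lemma 2.3 to these supports. By (4) and (6), the level is at most $\eta$ with probability $1-o(1)$. Set $E=0$ in all remaining cases. The success probability is at most $S/(K-S+1)+o(1)=o(1)$. ∎

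For part (ii) and for the next section we need the covariances of the correlations, with general amplitudes. Define
$$\Gamma_{kl}=\sum_j\alpha_j^2G_{k\lambda_j}G_{l\lambda_j},\qquad v=\frac{K-d}{d(K-1)}\sum_j\alpha_j^2 .$$
We call $v$ the *interference*. Let $\tilde\alpha_k=\alpha_j$ if $k=\lambda_j$, and $\tilde\alpha_k=0$ off the support.

**Lemma 2.4.** *For a tight frame with $K\ge2\max(d,S)$, with probability at least $1-1/K$,*
$$|\Gamma_{kl}-\tilde\alpha_k^2\mathbf 1_{k=l}-vG_{kl}|\le\Delta:=C_1\big(\mu+\mu\sqrt{vL}+\mu^2L\big)\quad\text{for all }k,l, \tag{8}$$
*where $C_1\ge1$ is absolute.*

*Proof.* Tightness gives $G^2=(K/d)G$, and hence $\mu^2\ge(K-d)/(d(K-1))\ge1/(2d)$. Put $W=\sum\alpha_j^2\le K/2$, so that $v/K\le1/(2d)\le\mu^2$.

The terms of $\Gamma_{kl}$ with $\lambda_j\in\{k,l\}$ give $\tilde\alpha_k^2$ if $k=l$, and at most $2\mu$ in modulus otherwise. The remainder is $\sum_j\alpha_j^2x(\lambda_j)$, where $x(m)=G_{km}G_{lm}\mathbf 1_{m\notin\{k,l\}}$. Its mean is $v-v/K$ if $k=l$, and $(v-v/K-W/K)G_{kl}$ otherwise. In both cases this is within $\mu$ of $vG_{kl}$. Finally, $|x|\le\mu^2$ and $\sum_j\alpha_j^4\,\mathbb Ex(\lambda_j)^2\le\mu^2v$. Apply (5) to all $K^2$ pairs. ∎

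*Proof of Theorem 2.1(ii).* Here $v\to s$ and $\Delta\to0$. Given $\lambda$, the row $\varphi_k^\star Y_0$ is $\sqrt{\Gamma_{kk}}$ times a standard Gaussian row. By (8), (4) and a union bound, $M_p/C_p(N)\to\eta(s)$ in probability. Now use (2). ∎

The same computation shows that the right side of (3) tends to $\eta(s)$. In this regime the condition of [1] is therefore optimal, including its constant.

## 3. AVERAGE CASE OPTIMALITY OF 2-THRESHOLDING

With few channels, random fluctuations of the scores shrink the margin. We now show that every algorithm suffers the same loss.

Write $T_k=\varphi_k^\star Y_0$ and $T_{\min}=\min_{i\in\Lambda}|T_i|$. Let $\chi_N$ be the law of the norm of a standard Gaussian vector in $\mathbb R^N$. Denote its density by $f$ and its upper tail by $Q$, and define $t(q)$ by $Q(t(q))=q$. The error term involves
$$\kappa=\mu\big(\sqrt L+v^{-1/2}\big)\sqrt{N+L+v}.$$

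**Theorem 3.1.** *There are absolute constants $c_0,C>0$ with the following property. Consider a tight frame with $K\ge2\max(d,S)$, any $N\ge1$, and amplitudes such that*
$$\mu L\le c_0\min(1,v). \tag{9}$$
*For every $\delta\in[K^{-1/2},1]$ there is a noise $E$ of rank at most two under which every algorithm succeeds with probability at most $C\delta$, and which always satisfies both*
$$\nu_2(E)\le\Big(T_{\min}-\sqrt v\;t\big(\tfrac1{\delta K}\big)\Big)_++CL\kappa \tag{10}$$
*and*
$$\nu_2(E)\le(M_2)_++CL\kappa+C\sqrt{v/L}\,\log(1/\delta). \tag{11}$$

Inequality (11) is the converse of (2). To gauge its error, take $\alpha_j=1$, $\mu=O(d^{-1/2})$, $K$ polynomial in $d$ and $\delta=1/L$. Then $v\asymp S/d$. Throughout the range
$$\sqrt d\,\log d\ll S\ll d^2/\log^3d,\qquad S\le K/2,$$
condition (9) holds and the error is $o\big(\sqrt{N/(1+v)}+\sqrt{vL}\big)$. These are the two scales of the margin. The first is the gap between typical true and false scores. The second is the distance from the median of a false score to its upper $1/K$-quantile.

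The proof removes a true atom of nearly minimal score and leaves it looking like one of the strongest false atoms. The difficulty is that the choice of this atom depends on all the coefficients and could reveal it.

We fix some notation. Call $\lambda$ *good* if (8) holds. For small $c_0$, condition (9) gives $\Delta\le v/2$. It also forces $K$ to be large, because $\mu\ge K^{-1/2}$. Put
$$q=\frac1{\delta K},\quad t=t(q),\quad H=\sqrt N+4\sqrt L,\quad J=[\sqrt N-4\sqrt L,\,H],\quad \rho=\frac{\Delta}{\sqrt v}.$$
Then $K^{-1}\le q\le K^{-1/2}$ and $\rho H\le C\kappa$.

By Gaussian concentration, a $\chi_N$ variable lies outside $J$ with probability at most $K^{-3}$, so $t\le H$. Also $t\ge\sqrt N+1$ for large $K$, because $\inf_NQ(\sqrt N+1)>0$ by the central limit theorem.

Gaussian isoperimetry [11], applied to a ball, says that $f(y)$ is at least the standard normal density at the upper normal quantile of $Q(y)$. Mills' inequality then gives
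$$f(y)\ge c\sqrt L\;Q(y)\qquad(y\ge t). \tag{12}$$

The next lemma controls the distribution of a score after it has been lowered.

**Lemma 3.2.** *Let $\theta\ge1$. Let $\chi,\chi',\zeta$ be independent, the first two with law $\chi_N$ and the third with that law conditioned to exceed $t$. Let $F(x,z)\ge0$ be measurable, nonincreasing in $x$, and constant in $x$ on $[0,t]$. Then*
$$\mathbb E\big[F\big(\theta\chi,\min(\theta\chi,\zeta)\big)\mathbf 1_{\chi\in J}\big]\le\frac Cq\,\mathbb E\big[F(\theta\chi,\chi')\mathbf 1_{\chi\le H}\big].$$

*Proof.* Let $f_\theta$ be the density of $\theta\chi$ and put $\bar F(z)=\int_0^{\theta H}F(x,z)f_\theta(x)\,dx$. The event $\zeta\le\theta\chi$ contributes at most $\mathbb E\bar F(\zeta)\le q^{-1}\mathbb E\bar F(\chi')$.

Write $y=\max(z,t)$. Then $F(z,z)=F(y,z)$ and $\mathbb P(\zeta>z)=Q(y)/q$. The ratio $f_\theta/f$ is nondecreasing. By (12), the complementary event contributes
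$$\int F(y,z)f_\theta(z)\frac{Q(y)}q\,dz\le\frac C{q\sqrt L}\int F(y,z)f_\theta(y)f(z)\,dz,$$
where both integrals run over positive $z\in\theta J$.

It remains to show that $F(y,z)f_\theta(y)\le C\sqrt L\,\bar F(z)$. For $x\in[y-L^{-1/2},y]$ we have $x\ge\sqrt N$ and $x/\theta\ge\sqrt N-5\sqrt L$. Therefore
$$(\log f_\theta)'(x)=\frac{N-1-x^2/\theta^2}{x}\le10\sqrt L.$$
So $f_\theta(x)\ge\exp(-10)f_\theta(y)$ and $F(x,z)\ge F(y,z)$ on this interval. Since $y\le\theta H$, integrating over the interval proves the claim. ∎

*Proof of Theorem 3.1.*

**Step 1: removing a given atom.** Fix a good $\lambda$ and a position $j$, and write $i=\lambda_j$. Let $A_j$ have columns $\alpha_{j'}\varphi_{\lambda_{j'}}$, $j'\ne j$, and let $U_{-j}$ consist of the corresponding rows of $U$. Define
$$r=|A_j^\star\varphi_i|,\quad\sigma=\sqrt{\alpha_j^2+r^2},\quad u=A_j^\star\varphi_i/r,\quad g=u^\star U_{-j},\quad V=U_{-j}-ug.$$
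Note that $\sigma^2=\Gamma_{ii}$. With $\bar\sigma_j=(\alpha_j^2+v)^{1/2}$, (8) gives
$$v/2\le r^2\le3v/2,\qquad|r-\sqrt v|\le\rho,\qquad|\sigma-\bar\sigma_j|\le\rho. \tag{13}$$

We have $T_i=\alpha_jU_j+rg=\sigma\chi\omega$, where $\chi$ has law $\chi_N$ and $\omega$ is a uniformly distributed unit row. Given $\lambda$, the variables $V,\chi,\omega$ are independent. For $z\ge0$ set
$$U^z=V+z\,u\,\omega,\qquad Y^z=A_jU^z.$$
The signal $Y^z$ does not use atom $i$. If $\chi'$ is a fresh $\chi_N$ variable, then, given $\lambda$, the matrix $U^{\chi'}$ is standard Gaussian and independent of $\chi$.

With $w=A_ju-r\varphi_i$, direct calculation gives
$$Y^z-Y_0=(rz-\sigma\chi)\,\varphi_i\,\omega+w\,(z\omega-g),\qquad\langle\varphi_k,w\rangle=\frac{\Gamma_{ki}-\Gamma_{ii}G_{ki}}r. \tag{14}$$
The inner product vanishes for $k=i$. For $k\ne i$, (8) bounds its modulus by $(\Delta+(1+\Delta)\mu)/r\le5\rho$.

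Suppose $\chi,|g|,z\in J$. Then $|z\omega-g|\le2H$ and
$$|rz-\sigma\chi|\le(\sigma-r)\chi+r|z-\chi|\le H+8r\sqrt L.$$
Consequently,
$$|\varphi_k^\star(Y^z-Y_0)|\le\mu(H+8r\sqrt L)+10\rho H\le C\kappa\qquad(k\ne i). \tag{15}$$

**Step 2: choosing the atom.** We use a soft minimum, an idea borrowed from the exponential mechanism of McSherry and Talwar [13]. Put
$$b=(\sqrt v+\rho)t,\qquad h(x)=\exp\big(-(x-b)_+/\kappa\big),\qquad\pi_j=\frac{h(|T_{\lambda_j}|)}{\sum_{j'}h(|T_{\lambda_{j'}}|)}.$$
Choose position $j$ with probability $\pi_j$. Draw an independent $\zeta$ as in Lemma 3.2 and, with the notation of Step 1, let $z=\min(\sigma\chi/r,\zeta)$.

Let $\mathcal G$ be the event that $\lambda$ is good and the following hold:

* $\chi,|g|\in J$ for all $S$ positions, and $\zeta\le H$;
* the chosen atom satisfies $|T_i|\le\max(T_{\min},b)+2L\kappa$;
* $\max_{l\notin\Lambda}|T_l|\le(\sqrt v+\rho)\,t(\delta/K)$.

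Given a good $\lambda$, the first condition fails with probability at most $2SK^{-3}+K^{-3}/q$. Each position violating the second has $\pi_j\le K^{-2}$. The third fails with probability at most $\delta$, by (8) and a union bound. Thus $\mathbb P(\mathcal G^c)\le\delta+C/K$.

Define $E=Y^z-Y_0$ on $\mathcal G$ and $E=0$ otherwise. By (14), its rank is at most two.

**Step 3: the size of the noise.** On $\mathcal G$ we have $\min(\chi,t)\le z\le H$, so $z\in J$ and (15) applies. For the chosen atom, (13) and (14) give
$$|\varphi_i^\star E|=(|T_i|-r\zeta)_+\le(|T_i|-rt)_+\le(T_{\min}-\sqrt v\,t)_++2\rho H+2L\kappa.$$
This proves (10).

Integrating (12) gives $t(\delta/K)-t\le C\log(1/\delta)/\sqrt L$. Since $t(\delta/K)\le H$, the third condition in $\mathcal G$ yields
$$T_{\min}-\sqrt v\,t\le M_2+\rho H+C\sqrt{v/L}\,\log(1/\delta).$$
This proves (11).

**Step 4: the removed atom cannot be identified.** For $x\ge0$ and an $(S-1)\times N$ matrix $U'$, define
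$$p_j(x,U')=\frac{h(x)}{h(x)+\sum_{j'\ne j}h\big(|\varphi_{\lambda_{j'}}^\star A_jU'|\big)}.$$
This function does not depend on $\lambda_j$. It is nonincreasing in $x$ and constant on $[0,b]$. Both $\log h$ and $\log p_j(\cdot,U')$ are $1/\kappa$-Lipschitz. For good $\lambda$, (15) and (13) therefore give, with absolute implied constants,
$$p_j(\sigma\chi,U^z)\asymp\pi_j\quad\text{if }\chi,|g|,z\in J, \tag{16}$$
$$p_j(\sigma\chi,U')\asymp p_j(\bar\sigma_j\chi,U')\quad\text{if }\chi\le H. \tag{17}$$

Let $\mathcal A$ be an algorithm. By conditioning on its own randomness we may take it to be deterministic. Summing over the chosen position and using (16),
$$\mathbb P(\mathcal A(Y)=\Lambda,\ \mathcal G)\le C\sum_j\mathbb E\Big[\mathbf 1_{\lambda\text{ good}}\,\mathbf 1_{\chi\in J}\;p_j(\sigma\chi,U^z)\,\mathbf 1_{\mathcal A(Y^z)=\Lambda}\Big].$$
In each term, condition on $\lambda,V,\omega$ and apply Lemma 3.2 with
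$$\theta=\sigma/r,\qquad F(x,z)=p_j(rx,U^z)\,\mathbf 1_{\mathcal A(Y^z)=\Lambda}.$$
This is allowed because $rt\le b$. Then use (17) and the distribution of $U^{\chi'}$ found in Step 1. We obtain
$$\mathbb P(\mathcal A(Y)=\Lambda,\ \mathcal G)\le\frac Cq\sum_j\mathbb E\Big[p_j(\bar\sigma_j\chi^\circ,U^\circ)\,\mathbf 1_{\mathcal A(A_jU^\circ)=\Lambda}\Big],$$
where $\chi^\circ$ has law $\chi_N$, $U^\circ$ is standard Gaussian, and $\chi^\circ,U^\circ,\lambda$ are independent.

In the $j$th term, condition on everything except $\lambda_j$. This fixes the weight and the output of $\mathcal A$. The index $\lambda_j$ remains uniform over $K-S+1\ge K/2$ values, and at most one of them makes the output correct. Hence
$$\mathbb P(\mathcal A(Y)=\Lambda,\ \mathcal G)\le\frac C{qK}\sum_j\mathbb E\,p_j(\bar\sigma_j\chi^\circ,U^\circ). \tag{18}$$

To bound the sum, realize $(\chi^\circ,U^\circ)$ as $(\chi,U^{\chi'})$ when $\lambda$ is good. Except with probability $K^{-1}+3K^{-3}$, $\lambda$ is good and $\chi,|g|,\chi'\in J$. Using (17), and (16) with $z=\chi'$,
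$$\mathbb E\,p_j(\bar\sigma_j\chi^\circ,U^\circ)\le C\,\mathbb E\pi_j+4/K.$$
Since $\sum_j\pi_j=1$ and $S\le K$, the sum in (18) is bounded by an absolute constant. The total success probability is at most $C/(qK)+\delta+C/K\le C\delta$. ∎

## 4. EXPLICIT THRESHOLDS

When $N$ is proportional to $\log K$, the choice suggested in [1], Theorem 3.1 gives a closed formula. For $y\ge0$, let $x_-(y)\le1\le x_+(y)$ be the roots of $x-1-\log x=y$.

**Corollary 4.1.** *Let $\alpha_j=1$. Consider a sequence of tight frames with $K\ge2\max(d,S)$ and*
$$\mu L^{3/2}\to0,\qquad v\to v_0\in(0,\infty),\qquad\frac{\log S}L\to\beta\in(0,1],\qquad\frac NL\to n\in(0,\infty].$$
*Put*
$$\eta^*=\sqrt{(1+v_0)\,x_-(2\beta/n)}-\sqrt{v_0\,x_+(2/n)}.$$

*(i) If $0\le\eta<\eta^*$, then 2-thresholding succeeds with probability $1-o(1)$ under every noise of level at most $\eta$.*

*(ii) If $\eta>\max(\eta^*,0)$, there is a noise of level at most $\eta$ under which every algorithm succeeds with probability $o(1)$.*

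*(iii) If $\eta^*<0$, a noise of vanishing level $O(\mu L^{3/2})$ already has this effect.*

*Proof.* We have $K,N\to\infty$ and $C_2(N)\sim\sqrt N$. The mean of $N$ squared standard Gaussians has Cramér rate function $(x-1-\log x)/2$. So if $\log(1/q)/L\to\gamma>0$, the lower and upper $q$-quantiles of $\chi_N$ are asymptotic to $\sqrt{Nx_-(2\gamma/n)}$ and $\sqrt{Nx_+(2\gamma/n)}$.

Condition on a good $\lambda$. Then $\Gamma_{kk}$ tends uniformly to $1+v_0$ on the support and to $v_0$ off it. Union bounds with $q=1/(LS)$ and $q=1/(LK)$ give $M_2\ge(\eta^*-o(1))\sqrt N$ with probability $1-o(1)$. This proves (i).

Next take $q=L/S$. For $i\in\Lambda$, let $B_i$ be the event that $|T_i|/\sqrt{\Gamma_{ii}}$ is below the lower $q$-quantile. By (8), two distinct true rows have correlation of modulus at most $\epsilon=O(\mu\sqrt L)=o(1/L)$.

Gaussian hypercontractivity [14, §11.1] states that, for standard Gaussian vectors with coordinatewise correlation of modulus at most $\epsilon$, events depending on one vector each satisfy
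$$\mathbb P(B\cap B')\le\big(\mathbb P(B)\mathbb P(B')\big)^{1/(1+\epsilon)}.$$
Thus $\mathbb P(B_i\cap B_k)\le q^2\exp(2\epsilon L)=(1+o(1))q^2$. Since $Sq\to\infty$, Chebyshev's inequality shows that some $B_i$ occurs with probability $1-o(1)$. In that case
$$T_{\min}-\sqrt v\,t(L/K)\le(\eta^*+o(1))\sqrt N.$$

Apply (10) with $\delta=1/L$, and set the noise to zero if the last display fails. As $L\kappa=O(\mu L^{3/2}\sqrt N)$, parts (ii) and (iii) follow. ∎

As an example, take the union of the Dirac and real Fourier bases, a real version of the dictionary simulated in [1], with $S=d$. Then $v_0=1/2$ and $\beta=1$. For $N\gg\log K$ the critical level is $\sqrt{3/2}-\sqrt{1/2}\approx0.518$.

The critical level vanishes when $x_+=3x_-$, which gives $x_-=(\log3)/2$ and $n\approx13.48$. Below this value of $n$, no algorithm tolerates any fixed positive noise level. For $d=1024$ the formula gives $N\approx103$. It is only asymptotic, but it is consistent with the report in [1] that thresholding reaches $S=d$ with 128 channels.

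## 5. CONCLUSIONS

For incoherent tight frames in the range of Theorem 3.1, the margin of 2-thresholding determines the noise tolerance of the recovery problem itself, up to the error in (11). For balanced coefficients, many channels and high redundancy, optimizing over incoherent synthesis and sensing dictionaries brings no asymptotic gain either.

The theorem also bears on the suggestion in [1] to treat unbalanced coefficients by Orthogonal Matching Pursuit. Under (9), let $N\to\infty$ in (10). An atom of amplitude $\alpha$ is then enough to make all algorithms fail at level
$$\sqrt{\alpha^2+v}-\sqrt v+O\big(\mu L(\sqrt L+v^{-1/2})\big).$$
For $\alpha\ll\sqrt v$ the main term is about $\alpha^2/(2\sqrt v)$, far below $\alpha$. Any substantially better guarantee must therefore assume more about the noise than a bound on $\nu_2$.

Our lower bounds concern exact support recovery, and they use the dependence of the noise on the signal. They do not apply to independent noise. We also leave open whether tight frames remain the best incoherent dictionaries when $N$ is only of order $\log K$.
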